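Claude

*Autonomous unpublished manuscript*

LETTER

# Consistent Estimation of the Degrees of Freedom of the Support Vector Regression

In this letter, we show that the number of elbow points of the support vector regression (SVR) concentrates around the trace of an explicit ridge smoother, provided that the leverages are small and the fit is not oversmoothed. The degrees of freedom is asymptotically $\kappa$ times the same trace, where $\kappa$ depends on the error distribution and equals one for normal errors. The corrected count is thus a consistent estimate of the degrees of freedom, and it yields an asymptotically optimal rule for selecting the regularization parameter.

## 1 Introduction

Given training data $(x_1,y_1),\ldots,(x_n,y_n)$ and a reproducing kernel Hilbert space $\mathcal H_K$, the SVR (Vapnik, 1995) solves

$$\min_{\beta_0\in\mathbb R,\ k\in\mathcal H_K}\ \sum_{i=1}^n|y_i-\beta_0-k(x_i)|_\epsilon+\frac\lambda2\|k\|^2,\tag{1.1}$$

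where $|r|_\epsilon=\max(|r|-\epsilon,0)$. Write $f_i=\beta_0+k(x_i)$ for the fitted values and $\mathcal E=\{i:|y_i-f_i|=\epsilon\}$ for the set of points at the elbows of the loss. For a positive definite kernel matrix and almost every $y$, Gunter and Zhu (2007) proved that

$$\sum_{i=1}^n\frac{\partial f_i}{\partial y_i}=|\mathcal E|.\tag{1.2}$$

Related formulas appear in Li, Liu, and Zhu (2007) and Dinuzzo, Neve, De Nicolao, and Gianazza (2007). For normal errors with variance $\sigma^2$, the identity of Stein (1981) then makes $|\mathcal E|$ unbiased for the degrees of freedom,

$$\mathrm{df}=\sum_{i=1}^n\mathrm{cov}(f_i,y_i)/\sigma^2.$$

This leaves two questions. Unbiasedness does not say whether the observed count is close to df. Also, Gunter and Zhu propose the count for homoskedastic errors of any distribution, whereas Stein's identity is particular to the normal distribution.

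We make three contributions:

- We extend equation 1.2 to an exact product formula of every order, valid for every kernel and without normality.
- We prove a finite-sample bound that compares both $|\mathcal E|$ and df with the trace $d$ of a ridge smoother. If $d\to\infty$, the largest leverage is $o(1/\log n)$, and the approximation error is $O(d)$, then under mild conditions on the density $p$ of the error $e$,
$$\frac{|\mathcal E|}{d}\to1\ \text{ in }L^1,\qquad \frac{\mathrm{df}}{d}\to\kappa=\frac{E[\,|e|\,1\{|e|>\epsilon\}]}{\sigma^2\{p(\epsilon)+p(-\epsilon)\}}.\tag{1.3}$$
The leverage condition is necessary up to the logarithm.
- We show that a $C_p$-type criterion with the corrected count selects $\lambda$ optimally, in the asymptotic sense, from a grid of polynomial size.

As a simple example, take equally spaced inputs on a circle, the periodic cubic spline kernel, a regression function in $\mathcal H_K$, and $\epsilon=0$. Equation 1.3 applies from the usual order $d\asymp n^{1/5}$ up to $d=o(n/\log n)$. Throughout this range, $|\mathcal E|/\mathrm{df}$ tends to $1$ for normal errors, $2$ for Laplace errors, and $2/3$ for uniform errors.

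Section 2 gives the setup and the product formula. Section 3 contains the main theorem, and section 4 treats examples and model selection. Section 5 discusses related work. The proofs are in the appendix.

## 2 The Elbow Set

**2.1 Problem Setup.** We fix $n\ge2$, the inputs, $\lambda>0$, and $\epsilon\ge0$. The kernel matrix $K$ may be singular. The minimizing $k$ in equation 1.1 is unique. If the intercept is not, we take its smallest optimal value, which is one of the boundary conventions of Gunter and Zhu. The Karush-Kuhn-Tucker conditions are

$$f=\beta_0\mathbf 1+K\theta/\lambda,\qquad\mathbf 1^{\mathsf T}\theta=0,\qquad\theta_i\in\Psi(y_i-f_i),\tag{2.1}$$

where $\Psi$ is the subdifferential of the loss. Away from the elbows, $\Psi(r)$ consists of the single value $\psi(r)=1\{r>\epsilon\}-1\{r<-\epsilon\}$.

Let $y=\mu+e$, where $\mu\in\mathbb R^n$ is arbitrary and the $e_i$ are independent with common density $p$. We use two conditions:

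- **(C1)** $p$ is bounded, $p$ is continuous and positive at $\pm\epsilon$, and $P(e_1>\epsilon)=P(e_1<-\epsilon)$.
- **(C2)** $E\exp(a|e_1|)<\infty$ for some $a>0$.

Condition C1 is assumed throughout. Its last part is a choice of origin: it can be arranged by moving a constant from $e$ to $\mu$, which does not affect df. Condition C2 is assumed only where stated.

Scalar functions act on vectors coordinatewise. We write $g=f-\mu$. The letter $C$ denotes constants that depend only on $p$ and $\epsilon$ and may change from line to line.

**2.2 An Associated Ridge Smoother.** Let $c=p(\epsilon)+p(-\epsilon)$, $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/n$, and $K_0=(I-\Pi)K(I-\Pi)$. Define

$$H=\Pi+K_0\{K_0+(\lambda/c)I\}^{-1},\qquad d=\operatorname{tr}H,\qquad h=\max_iH_{ii}.$$

This $H$ is the hat matrix of kernel ridge regression with an intercept and penalty $\lambda/c$, and $h$ is its largest leverage. We have $\Pi\preceq H\preceq I$, so $H_{ii}\ge1/n$. Put $b=(I-H)\mu$, and define the approximation error

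$$A=\mu^{\mathsf T}(I-H)\mu=\min_{\beta_0,k}\Big\{\sum_i(\mu_i-\beta_0-k(x_i))^2+\frac\lambda c\|k\|^2\Big\}.\tag{2.2}$$

Notice that $\|b\|^2\le A$. By equation 2.1, $\Pi\theta=0$ and $(I-\Pi)f=K_0\theta/\lambda$. Hence $H(f+\theta/c)=f$, that is,

$$g=H(g+\theta/c)-b.\tag{2.3}$$

**2.3 A Product Formula.** The Jacobian of the fit is triangular after reordering.

**Lemma 1.** *The map $y\mapsto f$ is Lipschitz. For almost every $y$, $\partial f_i/\partial y_j=0$ if $j\notin\mathcal E$, and $\partial f_i/\partial y_j=1\{i=j\}$ if $i\in\mathcal E$.*

Taking the trace gives equation 1.2. Taking determinants gives more.

**Lemma 2.** *Let $w$ be a Lipschitz function with compact support, on which $p$ is bounded away from zero. Put $\varphi=-w'/p$ and $\gamma=w/p$, both zero off this support. Let $G$ be bounded, with a bounded continuous derivative, and define*

$$D_i=\varphi(e_i)G(g_i)-\gamma(e_i)G'(g_i)\,1\{i\in\mathcal E\}.$$

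*Then $E\prod_{i\in S}D_i=0$ for every nonempty $S\subseteq\{1,\ldots,n\}$. In particular, $E\prod_i(1+tD_i)=1$ for every real $t$.*

For a single index, this is the integration by parts behind unbiasedness. The higher orders give exponential inequalities without any bound on the Lipschitz constant of the fit.

## 3 Degrees of Freedom

Under C2, let $\sigma^2=\mathrm{var}(e_1)$, and define

$$O=\sigma^{-2}\sum_i(e_i-Ee_i)\,g_i,\qquad\kappa=\frac{E[e_1\psi(e_1)]}{c\,\sigma^2}>0.$$

Then $EO=\mathrm{df}$, and $O$ is the realized quantity that a covariance penalty is meant to cancel. We also use the squared loss and a robust version of it,

$$L=\|g\|^2,\qquad\Lambda=\sum_i\min(g_i^2,|g_i|),$$

and the modulus

$$\omega(\eta)=\eta+\sup_{|u|\le\eta}\big\{|p(\epsilon+u)-p(\epsilon)|+|p(-\epsilon+u)-p(-\epsilon)|\big\},$$

which tends to zero with $\eta$.

The main theorem follows from lemma 2 and a linearization of equation 2.3. Let

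$$m(a)=-E\psi(e_1-a)=\int_0^a\{p(u+\epsilon)+p(u-\epsilon)\}\,du.$$

This function is nondecreasing, bounded, and Lipschitz, and $|m(a)-ca|\le\omega(\eta)|a|$ for $|a|\le\eta$. The remainder to be controlled is

$$\xi=\theta-\psi(e)+m(g).\tag{3.1}$$

In the next lemma only, $g$ and $\theta$ are free variables rather than the SVR solution.

**Lemma 3.** *Fix $a\in\mathbb R^n$, $z>0$, and $\eta\in(0,1/2]$ with $h\le\eta^{12}$. With probability at least $1-3\exp(-z)$, the following holds for all $\alpha\in\mathbb R^n$, $g=a+H^{1/2}\alpha$, and $\theta_i\in\Psi(e_i-g_i)$. With $Q=d+\|\alpha\|^2+\sum_i\min(g_i^2,1)$,*

$$\|H^{1/2}\xi\|^2\le C(\eta^2Q+z),\qquad\#\{i:|e_i-g_i|=\epsilon,\ |g_i|>\eta\}\le C(\eta Q+z).$$

From now on, $\eta_0>0$ is a sufficiently small constant depending only on $p$ and $\epsilon$, and we consider $z$ and $\eta$ with

$$z\ge1,\qquad0<\eta\le\eta_0,\qquad h(z+\log n)\le\eta^{12}.\tag{3.2}$$

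**Lemma 4.** *Assume condition 3.2. With probability at least $1-C\exp(-z)$, the SVR solution satisfies*

$$\|H^{1/2}\xi\|^2\le C\eta^2(d+\Lambda)+Cz^2,\qquad\|H^{1/2}\theta\|^2\le C(d+\Lambda+z^2),\tag{3.3}$$

$$\#\{i\in\mathcal E:|g_i|>\eta\}\le C\eta(d+\Lambda)+Cz^2.\tag{3.4}$$

*If $\varphi$ is any fixed function such that $\varphi(e_1)$ is centered and has an exponential moment, then also, with $C$ depending on $\varphi$,*

$$\Big|\varphi(e)^{\mathsf T}g-\frac dcE[\varphi(e_1)\psi(e_1)]\Big|\le C\omega(\eta)(d+\Lambda+\|b\|^2)+\frac{Cz^2}\eta.\tag{3.5}$$

**Lemma 5.** *Assume condition 3.2. Then $\Lambda\le C(d+A+z)$ with probability at least $1-\exp(-z)$.*

**Theorem 1.** *For any kernel, inputs, $\mu$, and $\lambda>0$, and any $z$ and $\eta$ satisfying condition 3.2, with probability at least $1-C\exp(-z)$,*

$$\big|\,|\mathcal E|-d\,\big|\le C\omega(\eta)\{d+\min(L,A)\}+Cz^2/\eta.$$

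*Under C2, the same bound holds for $|O-\kappa d|$, and hence for $\big|\kappa|\mathcal E|-O\big|$.*

The first statement requires no moments of the errors. The bound with $L$ is used for model selection. The bound with $A$ is deterministic and gives consistency.

**Corollary 1.** *If C2 holds, $0<\eta\le\eta_0$, and $11h\log n\le\eta^{12}$, then*

$$E\big|\,|\mathcal E|-d\,\big|+|\mathrm{df}-\kappa d|\le C\omega(\eta)(d+A)+C/\eta.$$

*Consequently, along any sequence of problems with fixed $p$ and $\epsilon$ such that $d\to\infty$, $h\log n\to0$, and $A=O(d)$, equation 1.3 holds, and $\kappa|\mathcal E|/\mathrm{df}\to1$ in $L^1$.*

If $p$ is Lipschitz near $\pm\epsilon$, the relative error along such a sequence is of order at most $(h\log n)^{1/12}+d^{-1/2}$.

## 4 Examples and Model Selection

**4.1 The Correction Factor.** In the setting of corollary 1, the uncorrected count is asymptotically unbiased, in ratio, exactly when $\kappa=1$. The values in Table 1 follow by direct integration. They show that $\kappa$ can be any positive number.

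Table 1: The Factor $\kappa$.

| Error distribution | $\kappa$ |
|---|---|
| Normal | $1$ |
| Laplace with scale $s$ | $(1+\epsilon/s)/2$ |
| Uniform on $[-s,s]$, $\epsilon<s$ | $3(1-\epsilon^2/s^2)/2$ |
| $0.9N(0,1)+0.1N(0,25)$, $\epsilon=0$ | about $0.45$ |

**4.2 The Leverage Condition.** If $K$ is circulant, then $h=d/n$, and the leverage condition reads $d=o(n/\log n)$. For the spline example of section 1, the eigenvalues of $K$ are of order $nj^{-4}$, so $d\asymp(n/\lambda)^{1/4}$ in the range considered there. Equation 2.2 gives $A=O(\lambda)$, which is $O(d)$ once $d\gtrsim n^{1/5}$.

The conclusion can fail when $h$ stays fixed, however small it is. Take $K=I$, $\mu=0$, errors uniform on $[-1,1]$, and a fixed $\lambda$ with $\epsilon+1/\lambda<1$. Then $c=1$, $A=0$, and $h=d/n\to1/(1+\lambda)$. Equation 2.1 gives

$$\theta_i=q(e_i-\beta_0),\qquad q(a)=\operatorname{sign}(a)\min(1,\lambda|a|_\epsilon),$$

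and $\sum_i\theta_i=0$ forces $\beta_0\to0$. Point $i$ is at an elbow exactly when $\epsilon\le|e_i-\beta_0|\le\epsilon+1/\lambda$. Hence $|\mathcal E|/n\to1/\lambda$ and $|\mathcal E|/d\to1+1/\lambda$. By bounded convergence, $\mathrm{df}/n\to3E[e_1q(e_1)]/\lambda<\kappa/\lambda$, so $\kappa|\mathcal E|/\mathrm{df}$ does not tend to one either.

**4.3 Selection of $\lambda$.** Suppose also that $Ee_1=0$, as happens for symmetric errors. Let $\hat\tau$ estimate $\tau=\kappa\sigma^2$, and let $\hat\lambda$ minimize

$$\|y-f_\lambda\|^2+2\hat\tau\,|\mathcal E_\lambda|\tag{4.1}$$

over a deterministic grid.

**Corollary 2.** *Assume C2 and $Ee_1=0$. Suppose that the grid has at most $n^\nu$ points, that $\max_\lambda h_\lambda\log n\to0$, and that $\operatorname{tr}H_\lambda^2\ge c_0d_\lambda$ on the grid, for fixed $\nu,c_0>0$. If $\hat\tau\to\tau$ and $\min_\lambda L_\lambda/\log^2n\to\infty$ in probability, then*

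$$L_{\hat\lambda}\big/\min_\lambda L_\lambda\to1\quad\text{in probability}.$$

*With $\sigma^2$ in place of $\hat\tau$, criterion 4.1 instead equals*

$$\|e\|^2+\{1+o_P(1)\}L_\lambda+2\sigma^2(1-\kappa)d_\lambda$$

*uniformly over the grid.*

The trace condition holds for the spline example. To estimate $\tau$, take the residuals $r_i$ of any pilot fit whose squared loss is $o_P(n\delta^3)$, where $\delta\to0$ and $n\delta\to\infty$, and set

$$\hat\tau=\frac{2\delta\sum_ir_i\psi(r_i)}{\sum_i\big(1\{|r_i-\epsilon|\le\delta\}+1\{|r_i+\epsilon|\le\delta\}\big)}.$$

For each fixed $a>0$, all but $o_P(n\delta)$ residuals lie within $a\delta$ of the errors, and $\|r-e\|_1=o_P(n)$. The law of large numbers therefore gives $\hat\tau\to\tau$.

## 5 Discussion

The closest work on the accuracy of a divergence is the second-order Stein formula of Bellec and Zhang (2021), and the two-index case of lemma 2 is an identity of that kind. Their variance bound for a divergence is effective when the Jacobian has bounded norm, as for the lasso. The SVR Jacobian is an oblique projection whose norm is not bounded uniformly in $K$. The risk estimates of Bellec (2023) require a loss with Lipschitz derivative. Fathi, Goldstein, Reinert, and Saumard (2022) bound the bias of Stein's risk estimate under nonnormal errors, whereas corollary 1 identifies the leading term of that bias for the SVR. Gibbs, Cherian, and Candès (2025) give an upper bound on the probability of interpolation in kernel quantile regression.

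Approximating a robust fit by a linear smoother is a classical idea. It appears in Huber (1973), where the role of the largest leverage is made clear, and in Cox (1983) for splines with a smooth loss. Chao, Volgushev, and Cheng (2017) give such expansions for quantile series regression. Distribution-dependent correction factors for robust model selection in fixed dimension appear in Burman and Nolan (1995). Corollary 2 is an analog of the optimality theorem of Li (1986) for ridge regression.

Several proof devices are borrowed. Exponential bounds from vanishing mixed products go back to Azuma (1967), and Jacobian identities related to lemma 2 are familiar in Gaussian analysis (Üstünel & Zakai, 2000). Lemma 3 uses the PAC-Bayesian method with Gaussian perturbations (Langford & Shawe-Taylor, 2002; Catoni, 2007). The rounding in lemma 4 is Maurey's method (Pisier, 1981).

We do not expect the exponent $1/12$ to be optimal, and we have not tracked constants. We have also not treated df for errors without an exponential moment, or selection over the continuous path rather than a grid.

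## Appendix: Proofs

We use two standard inequalities. Let $X$ have independent, identically distributed, centered coordinates with an exponential moment. For $z\ge1$, a fixed vector $a$, and a fixed symmetric matrix $M$, each of

$$\begin{aligned}|a^{\mathsf T}X|&\le C(\sqrt z\,\|a\|+z\|a\|_\infty),\\ |X^{\mathsf T}MX-EX^{\mathsf T}MX|&\le C\big(\sqrt{z\operatorname{tr}M^2}+z^2\|M\|_{\rm op}\big)\end{aligned}\tag{A.1}$$

holds with probability at least $1-2\exp(-z)$, with $C$ depending on the law of $X_1$. The first is Bernstein's inequality. The second is proposition 1.1 of Götze, Sambale, and Sinulis (2021), which allows $z$ in place of $z^2$ for bounded coordinates.

Every column of $H$ has norm at most $\sqrt h$ and entries at most $h$ in absolute value. We write $g=g'+g''$, where $g_i'=g_i1\{|g_i|\le1\}$, so that $\Lambda=\|g'\|^2+\|g''\|_1$.

**A.1 Proof of Lemma 1.** The triples $(y,\beta_0,\theta)$ satisfying equation 2.1 form a finite union of polyhedra. So does the graph of the single-valued map $y\mapsto K\theta/\lambda=(k(x_i))_i$. This map is therefore affine on each of finitely many closed convex sets covering $\mathbb R^n$, and hence is Lipschitz. Since $|r|_\epsilon+\epsilon=(|r-\epsilon|+|r+\epsilon|)/2$, the smallest optimal intercept is the $n$th smallest of the $2n$ numbers $y_i-k(x_i)\pm\epsilon$. Thus $f$ is Lipschitz.

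The gradient of a Lipschitz function vanishes almost everywhere on a level set. Applying this to $y_i-f_i$ at the levels $\pm\epsilon$ proves the claim for $i\in\mathcal E$.

If $j\notin\mathcal E$, the $j$th loss is affine near its residual. A small change in $y_j$ then changes criterion 1.1 only by a constant on a neighborhood of the solution. By convexity, the solution stays optimal, and its intercept stays the smallest optimal one. Hence $\partial f/\partial y_j=0$. ∎

**A.2 Proof of Lemma 2.** Regard $U_i=-w(e_i)G(g_i)$ as a Lipschitz function of $e$. By lemma 1, almost everywhere, $\partial U_i/\partial e_i=p(e_i)D_i$, and an off-diagonal derivative $\partial U_i/\partial e_j$ vanishes unless $i\notin\mathcal E$ and $j\in\mathcal E$. Therefore

$$\det\big(\partial U_i/\partial e_j\big)_{i,j\in S}=\prod_{i\in S}p(e_i)D_i.$$

Fix the errors outside $S$, and relabel $S$ as $\{1,\ldots,l\}$. It suffices to show that this determinant has integral zero over $\mathbb R^l$.

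Mollify the $U_i$. Each mollified $U_i$ vanishes for large $|e_i|$, so $U_1\,dU_2\wedge\cdots\wedge dU_l$ has compact support. By Stokes's theorem, the mollified determinant has integral zero. These determinants are uniformly bounded, are supported in a fixed cube, and converge almost everywhere. Dominated convergence completes the proof. ∎

**A.3 Proof of Lemma 3.** For $\beta\in\mathbb R^n$, put $v=H^{1/2}\beta$ and $Q'=Q+\|\beta\|^2$. We show that, simultaneously for all $\alpha,\beta,\theta$,

$$v^{\mathsf T}\xi\le C\eta Q'+Cz/\eta.\tag{A.2}$$

The choice $\beta=H^{1/2}\xi/(2C\eta)$ then gives the first claim.

*Step 1: Perturbation.* For fixed $s>0$, draw $(\tilde\alpha,\tilde\beta)$ from $N((\alpha,\beta),s^2I)$. Let $\tilde E$ denote expectation over this draw, while $E$ integrates only over the errors. The vectors $\tilde g=a+H^{1/2}\tilde\alpha$ and $\tilde v=H^{1/2}\tilde\beta$ are independent. Their $i$th coordinates have means $g_i$ and $v_i$ and standard deviation $s_i=s\sqrt{H_{ii}}$, with $\sum_is_i^2=s^2d$.

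Let $\Gamma_i$ be fixed functions of $(e_i,\tilde g_i,\tilde v_i)$, bounded by a multiple of $1+|\tilde v_i|$. With probability at least $1-\exp(-z)$, for all $\alpha,\beta$,

$$\sum_i\tilde E\Gamma_i\le\sum_i\tilde E\log E\exp\Gamma_i+\frac{\|\alpha\|^2+\|\beta\|^2}{2s^2}+z.\tag{A.3}$$

Indeed, the integral of $\exp\sum_i(\Gamma_i-\log E\exp\Gamma_i)$ against $N(0,s^2I)$ has expectation one, so it is at most $\exp(z)$ with the stated probability. Changing measure to $N((\alpha,\beta),s^2I)$ and applying Jensen's inequality gives equation A.3. We apply this inequality three times.

*Step 2: Removing the perturbation.* Define

$$X_i=\psi(e_i-\tilde g_i)-\psi(e_i)+m(\tilde g_i),\qquad B_i=1\big\{\big||e_i-\tilde g_i|-\epsilon\big|\le s_i\big\}.$$

Then $EX_i=0$, $|X_i|\le3$, and $EB_i\le Cs_i$. By monotonicity of $\psi$, we also have $EX_i^2\le2|m(\tilde g_i)|\le C\min(|\tilde g_i|,1)$.

Let $Z$ be standard normal and $r=e_i-g_i$. Treating the two jumps of $\psi$ separately gives

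$$|\theta_i-\tilde E\psi(e_i-\tilde g_i)|\le\sum_\pm P\big(Z>|r\pm\epsilon|/s_i\big)\le6\tilde EB_i.$$

The last step uses $P(Z>u)\le3P(u<Z\le u+1)$ for $u\ge0$, which follows from $P(Z>u+1)\le\exp(-1/2)P(Z>u)$. Since $m$ is Lipschitz, we obtain $|\xi_i-\tilde EX_i|\le6\tilde EB_i+Cs_i$.

Let $\chi_i$ be a function of $\tilde v_i$. By independence of $\tilde v$ and $\tilde g$,

$$\xi_i\,\tilde E\chi_i\le\tilde EY_i+Cs_i\tilde E|\chi_i|,\qquad Y_i=\chi_iX_i+6|\chi_i|(B_i-EB_i).\tag{A.4}$$

Here $EY_i=0$, $|Y_i|\le C|\chi_i|$, and $EY_i^2\le C\chi_i^2\{\min(|\tilde g_i|,1)+s_i\}$.

*Step 3: Splitting $v$.* Put $\delta=\eta^4$. Let $T(u)$ be $u$ clipped to $[-\delta,\delta]$, and let $R(u)=u-T(u)$. Define

$$T_i(u)=E_Z\,T\Big(u+\sqrt{(\eta^{-2}-\eta^2)H_{ii}}\,Z\Big).$$

This function is odd and 1-Lipschitz, so $|T_i(u)|\le\min(|u|,\delta)$. Because the variances of independent normal variables add,

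$$v_i=\tilde E_{s=\eta}\,T_i(\tilde v_i)+\tilde E_{s=1/\eta}\,R(\tilde v_i).\tag{A.5}$$

*Step 4: The first part.* Take $s=\eta$, $\chi_i=T_i(\tilde v_i)$, and $\Gamma_i=\eta^{-3}Y_i$. Since $|\Gamma_i|\le C$,

$$\log E\exp\Gamma_i\le CE\Gamma_i^2\le C\eta^{-2}|\tilde v_i|\{\min(|\tilde g_i|,1)+s_i\}.$$

By the Cauchy-Schwarz inequality, the right side of equation A.3 is at most $C\eta^{-2}Q'+z$. Thus $\sum_i\tilde EY_i\le C\eta Q'+z$. Also, $\sum_is_i\tilde E|\chi_i|\le C\eta Q'$.

*Step 5: The second part.* Take $s=1/\eta$, $\chi_i=R(\tilde v_i)$, and $\Gamma_i=\eta Y_i$. Now $s_i\le\eta^5$ and $\sum_is_i^4\le\delta^2d$. The elementary bounds

$$R(u+u')^2\le2u^2+\frac{2u'^4}{\delta^2},\qquad|R(u+u')|\le\frac{2u^2}\delta+\frac{8u'^4}{\delta^3},$$

applied with $u=v_i$ and $u'=\tilde v_i-v_i$, give

$$\sum_i\tilde E\chi_i^2\le CQ',\qquad\sum_is_i\tilde E|\chi_i|\le C\eta^5Q'/\delta=C\eta Q'.$$

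By Hoeffding's lemma, $\log E\exp\Gamma_i\le C\eta^2\chi_i^2$. Equation A.3 then yields $\sum_i\tilde EY_i\le C\eta Q'+z/\eta$. Together with step 4 and equations A.4 and A.5, this proves equation A.2.

*Step 6: The count.* Take $s=1/\eta$, $\beta=0$, and $\Gamma_i=B_i1\{|\tilde g_i|>\eta/2\}$. If $|e_i-g_i|=\epsilon$ and $|g_i|>\eta$, then $\Gamma_i=1$ whenever $|\tilde g_i-g_i|\le s_i$, so $\tilde E\Gamma_i\ge1/2$. On the other hand,

$$\log E\exp\Gamma_i\le2E\Gamma_i\le C\eta^5\,1\{|\tilde g_i|>\eta/2\}\le C\eta^3\min(\tilde g_i^2,1).$$

The right side of equation A.3 is therefore at most $C\eta^3(Q+\eta^{-2}d)+\eta^2Q+z\le C\eta Q+z$. ∎

**A.4 Proof of Lemma 4.** Apply equation A.1, with a union bound over the rows of $H$ and polarization for the bilinear form. With probability at least $1-C\exp(-z)$,

$$\begin{gathered}\|H^{1/2}\psi(e)\|^2+\|H^{1/2}\varphi(e)\|^2\le C(d+z^2),\qquad\|H\varphi(e)\|_\infty\le C\eta^6,\\ |\varphi(e)^{\mathsf T}H\psi(e)-dE[\varphi\psi]|\le C(\sqrt{dz}+z^2),\qquad|\varphi(e)^{\mathsf T}b|\le Cz\|b\|.\end{gathered}\tag{A.6}$$

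For each $N\in\mathbb Z^n$, apply lemma 3 with

$$a_N=HN/h-b,\qquad z_N=z+\|N\|_1\log(2n+1).$$

Since $\sum_N\exp(-z_N)=(1+1/n)^n\exp(-z)$, the conclusions hold for all $N$ with probability at least $1-9\exp(-z)$. We work on the intersection of these events.

To choose $N$, round each $hg_j''$ independently and without bias to a neighboring integer $N_j$. Then $|N_j|$ has mean $h|g_j''|$, and $N_j$ has variance at most $h|g_j''|$. As $H_{jj}\le h$, some outcome satisfies

$$\|N\|_1/h+\|H^{1/2}(g''-N/h)\|^2\le2\Lambda.$$

For this $N$, condition 3.2 gives $z_N\le z+C\eta^{12}\Lambda$. By equation 2.3,

$$g=a_N+H^{1/2}\alpha,\qquad\alpha=H^{1/2}(g'+g''-N/h+\theta/c).$$

Put $W=\|H^{1/2}\xi\|^2$. Since $\theta=\psi(e)+\xi-m(g)$ and $\|m(g)\|^2\le C\Lambda$, both $\|H^{1/2}\theta\|^2$ and $Q$ are at most $C(d+\Lambda+z^2+W)$. Lemma 3 gives

$$W\le C\eta^2(d+\Lambda+z^2+W)+Cz.$$

For small $\eta_0$, the term in $W$ on the right can be absorbed. This proves equation 3.3, and the second part of lemma 3 proves equation 3.4.

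Next, equations 2.3 and 3.1 give

$$c(g+b)=H\{\psi(e)+\xi+cg-m(g)\}.\tag{A.7}$$

Take the inner product with $\varphi(e)$. The terms involving $b$ and $\psi(e)$ are handled by equation A.6, because $z\|b\|\le\eta\|b\|^2+z^2/\eta$ and $\sqrt{dz}\le\eta d+z/\eta$. The term involving $\xi$ is at most

$$\eta\|H^{1/2}\varphi(e)\|^2+W/\eta\le C\eta(d+\Lambda)+Cz^2/\eta$$

in absolute value.

It remains to bound $(H\varphi(e))^{\mathsf T}(cg-m(g))$. The coordinates with $|g_i|\le\eta$ contribute at most $\omega(\eta)\|H\varphi(e)\|\sqrt\Lambda\le C\omega(\eta)(d+\Lambda+z^2)$. For the others, $|cg_i-m(g_i)|\le C\min(g_i^2,|g_i|)/\eta$, so they contribute at most $C\eta^5\Lambda$. This proves equation 3.5. ∎

**A.5 Proof of Lemma 5.** Let $\ell(a)=\int_0^am=E(|e_1-a|_\epsilon-|e_1|_\epsilon)$. Since $m$ is nondecreasing and Lipschitz with $m'(0)=c>0$,

$$\min(a^2,|a|)/C\le\ell(a)\le Ca^2.$$

For a candidate $(\beta_0,k)$ with fitted vector $u$, criterion 1.1 equals $\sum_i|e_i|_\epsilon+J+V$, where

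$$J=\sum_i\ell(u_i-\mu_i)+\frac\lambda2\|k\|^2,\qquad V=\sum_i\big\{|y_i-u_i|_\epsilon-|e_i|_\epsilon-\ell(u_i-\mu_i)\big\}.$$

Let $\rho=C_1(d+A+z)$, with $C_1\ge1$ large enough that the minimizer in equation 2.2 has $J\le\rho/2$. Put $V^*=\sup_{J\le\rho}|V|$.

Suppose that the SVR solution has $J>\rho$. The segment joining it to that minimizer contains a point with $J=\rho$. By convexity, criterion 1.1 is no larger at this point than at the minimizer in equation 2.2, and hence $V^*\ge\rho/4$. It therefore suffices to show that $P(V^*\ge\rho/4)\le\exp(-z)$.

Let $\zeta$ be a vector of independent random signs. The functions $a\mapsto|e_i-a|_\epsilon-|e_i|_\epsilon$ are 1-Lipschitz and vanish at zero. Symmetrization and contraction (Ledoux & Talagrand, 1991, lemma 6.3 and theorem 4.12), each costing a factor of two, give

$$\|V^*\|_{L^z}\le4\Big\|\sup_{J\le\rho}|\zeta^{\mathsf T}(u-\mu)|\Big\|_{L^z}.$$

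Write

$$\zeta^{\mathsf T}(u-\mu)=(H\zeta)^{\mathsf T}(u-\mu)+\zeta^{\mathsf T}(I-H)u-\zeta^{\mathsf T}b.$$

Splitting the coordinates of $u-\mu$ at absolute value one bounds the first term by $C\sqrt\rho\,\|H\zeta\|+C\rho\|H\zeta\|_\infty$. For the second, put $a=(I-H)\zeta$. Then $a^{\mathsf T}\mathbf 1=0$ and $a^{\mathsf T}Ka=(\lambda/c)\zeta^{\mathsf T}H(I-H)\zeta$, so

$$|a^{\mathsf T}u|\le\|k\|\sqrt{a^{\mathsf T}Ka}\le C\sqrt\rho\,\|H^{1/2}\zeta\|.$$

By the bounded case of equation A.1, the $L^z$ norm of $\|H^{1/2}\zeta\|$ is at most $C\sqrt{d+z}$. By Hoeffding's inequality, the $L^z$ norms of $\|H\zeta\|_\infty$ and $\zeta^{\mathsf T}b$ are at most $C\sqrt{h(z+\log n)}$ and $C\sqrt{zA}$. Hence

$$\|V^*\|_{L^z}\le C(C_1^{-1/2}+\eta^6)\rho\le\rho/12$$

for large $C_1$ and small $\eta_0$. Markov's inequality completes the proof. ∎

**A.6 Proof of Theorem 1.** Choose $w$ as in lemma 2, with $w(\pm\epsilon)=p(\pm\epsilon)$. This is possible by C1. The resulting $\varphi$ and $\gamma$ are bounded, and

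$$E\varphi=0,\qquad E[\varphi\psi]=w(\epsilon)+w(-\epsilon)=c.$$

Moreover, $|\gamma(\pm\epsilon+u)-1|\le C\omega(\eta)$ for $|u|\le\eta$.

We work on the events of lemmas 4 and 5, and write

$$\Delta=\omega(\eta)\{d+\min(L,A)\}+z^2/\eta.$$

By equation 2.3, $b=H\theta/c-(I-H)g$, so equation 3.3 gives $\|b\|^2\le C(d+L+z^2)$. Combining this with $\|b\|^2\le A$, $\Lambda\le L$, and lemma 5, we get

$$\Lambda+\|b\|^2\le C\{d+\min(L,A)+z^2\}.$$

The right sides of equations 3.4 and 3.5 are therefore at most $C\Delta$. In particular,

$$|\varphi(e)^{\mathsf T}g-d|\le C\Delta.\tag{A.8}$$

Under C2, equation 3.5 for the function $u\mapsto u-Ee_1$ likewise gives $|O-\kappa d|\le C\Delta$.

We now compare $\varphi(e)^{\mathsf T}g$ with $|\mathcal E|$. Fix a deterministic $t\in(0,\eta]$. In lemma 2, take $G$ with $0\le G'\le1$, $|G|\le2/t$, and $G(a)=a$ for $|a|\le1/t$. Then

$$|D_i|\le C\min(|g_i|,1/t)+C\,1\{i\in\mathcal E\},$$

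so $|t'D_i|\le1/2$ for $t'=t/C$ with $C$ large. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, lemma 2 implies

$$E\exp\Big(\pm t'\sum_iD_i-t'^2\sum_iD_i^2\Big)\le1.$$

Thus $|\sum_iD_i|\le Ct(L+|\mathcal E|)+Cz/t$ with probability at least $1-2\exp(-z)$.

We have $|G(g_i)-g_i|\le tg_i^2$. If $i\in\mathcal E$ and $|g_i|\le\eta$, then $e_i=\pm\epsilon+g_i$, so $\gamma(e_i)G'(g_i)$ is within $C\omega(\eta)$ of one. The remaining elbow points number at most $C\Delta$, by equation 3.4. Hence equation A.8 gives

$$\big|\,|\mathcal E|-d\,\big|\le C\omega(\eta)|\mathcal E|+C\Delta+C(tL+z/t).$$

For small $\eta_0$, the first term on the right is absorbed by writing $|\mathcal E|\le d+\big||\mathcal E|-d\big|$.

We use this bound for two values of $t$. For $t=\eta$, we have $tL+z/t=\eta L+z/\eta$. For the second value, put $\rho=d+A+z$ and $t=\eta/(1+h\rho)$. We have $g=Hg''+H(g'+\theta/c)-b$ and $\|Hg''\|\le\sqrt h\,\Lambda$. Equation 3.3 and lemma 5 then give $L\le C(h\rho^2+\rho+z^2)$. Since $hz\le\eta^{12}$,

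$$tL+z/t\le C\eta(d+A)+Cz^2/\eta.$$

The smaller of the two bounds on $tL+z/t$ is at most $C\Delta$. ∎

**A.7 Proof of Corollary 1.** Let $F=\big||\mathcal E|-d\big|+|O-\kappa d|$. Theorem 1 applies for every $1\le z\le10\log n$. Integrating its tail bound over this range and using the Cauchy-Schwarz inequality beyond it gives

$$EF\le C\omega(\eta)(d+A)+C/\eta+Cn^{-5}\|F\|_{L^2}.$$

Comparing the SVR solution with the minimizer in equation 2.2 yields $\sum_i|e_i-g_i|_\epsilon\le\sum_i|e_i+b_i|_\epsilon+cA/2$. Hence $\|g\|_1\le2\|e\|_1+C(n+A)$, and $\|F\|_{L^2}\le Cn(n+A)$. As $1/n\le h\le\eta$, the last term in the display is at most $C(1+\eta A)$.

The inequality in the corollary follows because $EO=\mathrm{df}$. For the limits, pass along the sequence with $\eta$ fixed, and then let $\eta\to0$. ∎

**A.8 Proof of Corollary 2.** Here constants may also depend on $c_0$. Fix a small $\eta$, and take $z=(\nu+1)\log n$. For large $n$, a union bound makes all the estimates below hold on the whole grid with probability at least $1-C/n$.

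By equations A.7 and 3.3,

$$\|H\psi(e)-cb\|^2\le C(L+\eta^2d+z^2).$$

Expanding the square and applying equation A.1 with $M=H^2$ and $a=Hb$ gives

$$\|H\psi(e)-cb\|^2\ge E\psi^2\operatorname{tr}H^2-C(\sqrt{dz}+z^2+z\|b\|)+c^2\|b\|^2\ge d/C-Cz^2.$$

For small $\eta$, it follows that $d\le C(L+z^2)$.

Since $\|y-f\|^2=\|e\|^2+L-2\sigma^2O$, theorem 1 shows that criterion 4.1 differs from

$$\|e\|^2+L_\lambda+2(\hat\tau-\tau)d_\lambda$$

by at most $C(1+|\hat\tau|)\{\omega(\eta)L_\lambda+z^2/\eta\}$. This holds for any value of $\hat\tau$, including $\sigma^2$. Both claims follow, because $z^2=o_P(\min_\lambda L_\lambda)$, $d_\lambda\le C(L_\lambda+z^2)$, and $\eta$ is arbitrarily small. ∎
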